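# THE MAXIMUM RELATIVE ERROR OF SEMI-DISCRETE OPTIMAL TRANSPORT AT INITIALIZATION: THREE TRANSITIONS IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solvers for Semi-Discrete Optimal Transport (SDOT) usually start from zero dual weights, that is, from the nearest-neighbor map. We ask how good this map already is, as judged by the Maximum Relative Error (MRE) of its cell masses. We answer the question for a rotation-invariant source and $n$ independent uniform targets on the sphere $S^d$, as $n$ and $d$ tend to infinity at arbitrary relative rates. As the dimension decreases, the MRE tends in turn to $0$, $1/2$, $1$ and $\infty$. The transitions occur at $d\sim 2\log n/\log\log n$, $d\sim\log n/\log\log n$ and $d\sim2\log_2\log n$. We compute the limit inside each critical window, the order of the smallest cell when $\log n=O(d\log d)$, and the exponential growth rate of the largest cell. None of the transitions is visible on average. The $L_1$ error always tends to zero, and for the uniform source the initial map agrees with the optimal map outside a set of vanishing mass.

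## 1 INTRODUCTION

Optimal Transport (OT) finds the cheapest way to move one distribution onto another. In SDOT the target is a finite point set, and the solution gives each point a cell of the source space with a prescribed mass. Such maps are used to pair noise with data in generative models (An et al., 2020; Mousavi-Hosseini et al., 2025).

In high dimension, SDOT is solved by stochastic gradient methods. Anonymous (n.d.) proposed to evaluate their output by the MRE, because an average error can hide a target that receives almost no mass. Their algorithm starts from zero weights with tolerance $2n$, and halves the tolerance in every epoch. It is tested on targets drawn from the source itself, in dimensions 2 and 256. This suggests a question that precedes any convergence rate: *what is the MRE before the first step, and how large must the dimension be for no step to be needed?*

With zero weights the cells are Voronoi cells. Earlier work on random Voronoi cells falls into two groups. The first studies one typical cell as $d\to\infty$. Its volume concentrates (Newman et al., 1983; Alishahi & Sharifitabar, 2008), and Devroye et al. (2017) bound its limiting normalized variance by $6(3/4)^{d/2}$. Irlbeck et al. (2025) describe its shape. The second group studies extremes over many cells in a fixed dimension (Calka & Chenavier, 2014; Chenavier, 2014).

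These results leave two gaps. 1) A variance of order $e^{-cd}$ controls only $e^{O(d)}$ cells at once, whereas all cells turn out to stay balanced until $n\approx d^{d/2}$. 2) Limit theorems in fixed dimension cannot locate a transition in the dimension. To our knowledge, the extreme cell masses have not been determined when $n$ and $d$ grow together.

Our contributions are as follows:

1) We determine the limit of the MRE in every regime with $n,d\to\infty$, including three critical windows (Theorem 1).

2) We determine the smallest mass up to a constant factor when $\log n=O(d\log d)$. The proof uses a sharp inequality between the volume of a simplex and the Voronoi cell of one of its vertices (Theorem 2).

3) We compute the exponential growth rate of the largest mass after the third transition (Theorem 3).

4) We show that the initial map is asymptotically correct on average in all these regimes (Theorem 4).

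## 2 Semi-Discrete Optimal Transport

Let $\mu$ be a source distribution on $\mathbb R^{d+1}$, and let $\nu$ give mass $\nu_i$ to the target $y_i$, $i=1,\dots,n$. For the quadratic cost, a weight vector $v$ defines the Laguerre cells
$$\mathbb L_i(v)=\{x:\ |x-y_i|^2-v_i\le|x-y_j|^2-v_j\ \text{ for all }j\}.$$
SDOT seeks $v$ with $\mu(\mathbb L_i(v))=\nu_i$ for all $i$. Throughout, $p_i=\mu(\mathbb L_i(0))$ is the mass at initialization, and
$$\mathtt{MRE}=\max_i\frac{|p_i-\nu_i|}{\nu_i}.$$

For vectors $z=(z_1,\dots,z_k)$ in a Euclidean space, the Voronoi cell of the origin is
$$P(z)=\{\xi:\ \langle\xi,z_j\rangle\le|z_j|^2/2\ \text{ for all }j\}.$$
Let $\Gamma(z)$ be its standard Gaussian measure, and let $D(z)$ be the $k$-volume of the parallelepiped spanned by $z$. We write $\Phi$ for the standard normal distribution function.

## 3 The MRE of the Initial Map

We work in the following model. All proofs are in the appendix.

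**Assumption 1.** *The source $\mu$ is rotation invariant with $\mu(\{0\})=0$. The targets are independent and uniform on $S^d\subset\mathbb R^{d+1}$, and $\nu_i=1/n$.*

This includes Gaussian noise matched to uniformly spread unit-norm features. The cells are cones, so $p$ does not depend on the radial law of $\mu$. Put
$$m=n\min_ip_i,\qquad M=n\max_ip_i,\qquad\text{so that}\qquad\mathtt{MRE}=\max(1-m,\ M-1).$$
Limits are taken along an arbitrary sequence with $n\to\infty$ and $d\to\infty$. "W.h.p." means with probability tending to one.

### 3.1 The Three Transitions

Define
$$s_k=d^{k/2}n^{-1/d},\qquad\zeta=\frac{2\log\log n-d\log2}{\sqrt d},\qquad F(s)=\inf\{\Gamma(z_1,z_2):D(z_1,z_2)\ge s\}.$$
The function $F$ is continuous and nondecreasing, with $F(0+)=0$ and $F(\infty)=1/2$.

**Theorem 1.** *Under Assumption 1:*

*1) $m=\Phi(s_1/2)-\tfrac12+F(s_2)+o_P(1)$.*

*2) $1/M=\Phi(-\zeta)+o_P(1)$.*

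Table 1 lists the resulting limits. In particular, **the MRE tends to zero if and only if $n^{2/d}/d\to0$.**

| Regime | Limit of the MRE in probability | Cause |
|---|---|---|
| $n^{1/d}\ll\sqrt d$ | $0$ | |
| $s_1\to s\in(0,\infty)$ | $\Phi(-s/2)$ | closest pair |
| $\sqrt d\ll n^{1/d}\ll d$ | $1/2$ | close pairs |
| $s_2\to s\in(0,\infty)$ | $1-F(s)$ | pairs and triples |
| $n^{1/d}\gg d$, $\limsup\zeta\le0$ | $1$ | flat clusters |
| $\zeta\to a\in(0,\infty)$ | $\Phi(a)/\Phi(-a)$ | isolated targets |
| $\zeta\to\infty$ | $\infty$ | isolated targets |

Table 1: The MRE at zero weights.

The plateau at $1/2$ has a simple explanation. Two nearly coincident targets share one cell of ordinary mass, and each receives half of it, however close they are. A smaller share requires a third target on the other side. Close enough pairs appear at $n\approx d^{d/2}$, but close enough triples appear only at $n\approx d^d$.

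### 3.2 The Smallest Cell

Voronoi cells always have positive mass. The next theorem shows how nearly a target is dropped.

**Theorem 2.** *Suppose Assumption 1 holds and $\log n\le Ad\log d$ for a constant $A$. There are $c_A,C_A>0$ such that w.h.p.*
$$c_A\min_{k\ge1}s_k^{\frac{k-1}{k+1}}\ \le\ m\ \le\ C_A\min_{k\ge1}s_k^{\frac{k-1}{k+1}}.$$

For example, if $n=d^{\alpha d/2}$, then $m$ has order $d^{-\beta(\alpha)}$, where
$$\beta(\alpha)=\max_{k\ge1}\frac{(k-1)(\alpha-k)}{2(k+1)}.$$
For $k\ge2$, the term with index $k$ comes from a target enclosed by $k$ neighbors that almost lie in a $(k-1)$-plane through it. The best $k$ increases by one at each of $\alpha=2,5,9,14,\dots$

### 3.3 The Largest Cell

Oversized cells appear only when $n$ is doubly exponential in $d$.

**Theorem 3.** *Suppose Assumption 1 holds and $(\log n)^{1/d}\to R\in(\sqrt2,\infty)$. Then, in probability,*
$$M^{1/d}\to\frac{R^2}{2\sqrt{R^2-1}}.$$

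Up to scaling, the same expression is the volume exponent of the cell of the origin among $R^d$ random points on a sphere (Laarhoven, 2019). Our lower bound comes from a similar configuration, a target at the center of an empty ball. The upper bound shows that none of the $n$ cells has a larger exponent.

### 3.4 The $L_1$ Distance and the Optimal Map

**Theorem 4.** *Under Assumption 1:*

*1) $\|p-\nu\|_1\to0$ in probability.*

*2) If $\mu$ is uniform on $S^d$, the nearest-neighbor map $T^0$ and the optimal map $T^*$ satisfy $\mu\{T^0\ne T^*\}\to0$ in probability.*

Part 1) is a version, uniform in $n$, of the known concentration of the typical cell. Part 2) also requires that many small imbalances do not add up to a displacement of the whole map.

## 4 Applications to SDOT Solvers

Theorem 1 decides when a solver with tolerance $\epsilon<1/2$ has nothing to do. Zero weights meet the tolerance w.h.p. if $\liminf s_1>2\Phi^{-1}(1-\epsilon)$. They fail w.h.p. if $\limsup s_1<2\Phi^{-1}(1-\epsilon)$. For the value $\epsilon=0.2$ used by Anonymous (n.d.), the critical constant is about $1.68$.

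The results also support the MRE as a stopping criterion. By Theorems 2 and 4, a map can agree with the optimal one on almost all of the source and still give some target a vanishing fraction of its mass. This happens for typical random data, and the $L_1$ distance does not reveal it.

## 5 Conclusion

For uniform spherical targets, the initial map of an SDOT solver has vanishing MRE once $d$ exceeds about $2\log n/\log\log n$. Below this dimension it fails through pairs, then through flat clusters, and finally through isolated points. The results are asymptotic and use rotation invariance. They do not cover targets in a cube or non-uniform features, and we report no experiments.

## References

K. Alishahi and M. Sharifitabar. Volume degeneracy of the typical cell and the chord length distribution for Poisson–Voronoi tessellations in high dimensions. *Adv. Appl. Probab.*, 40, 2008.

D. An, Y. Guo, N. Lei, Z. Luo, S.-T. Yau, and X. Gu. AE-OT: a new generative model based on extended semi-discrete optimal transport. *ICLR*, 2020.

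Anonymous. Efficient semi-discrete optimal transport using the maximum relative error between distributions. Manuscript, n.d.

T. Cai, J. Fan, and T. Jiang. Distributions of angles in random packing on spheres. *JMLR*, 14, 2013.

P. Calka and N. Chenavier. Extreme values for characteristic radii of a Poisson–Voronoi tessellation. *Extremes*, 17, 2014.

N. Chenavier. A general study of extremes of stationary tessellations with examples. *Stochastic Process. Appl.*, 124, 2014.

L. Devroye, L. Györfi, G. Lugosi, and H. Walk. On the measure of Voronoi cells. *J. Appl. Probab.*, 54, 2017.

D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

M. Irlbeck, Z. Kabluchko, and T. Müller. On the shape of the typical Poisson–Voronoi cell in high dimensions. arXiv:2506.02607, 2025.

Z. Kabluchko and C. Thäle. The typical cell of a Voronoi tessellation on the sphere. arXiv:1911.07221, 2019.

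T. Laarhoven. Approximate Voronoi cells for lattices, revisited. arXiv:1907.04630, 2019.

A. Mousavi-Hosseini, S. Y. Zhang, M. Klein, and M. Cuturi. Flow matching with semidiscrete couplings. arXiv:2509.25519, 2025.

C. M. Newman, Y. Rinott, and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Probab.*, 15, 1983.

J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25, 2019.

## A Appendix

We may take $\mu$ uniform on $S^d$. By passing to subsequences, we may assume that $n^{1/d}$, $s_1$, $s_2$, $\zeta$ and $\log n/(d\log d)$ converge in the extended reals, and that the sequence stays within one case of each case distinction. Put $L=3\log n$. The positive constants $c,C$ do not depend on $n$ or $d$.

### A.1 Cells as Covering Problems

Let $\sigma$ be the uniform probability on $S^{d-1}$ and let $H(s)=\sigma\{u:u_1>s\}$. A cap of angular radius $\phi$ in $S^d$ has measure
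$$V(\phi)=c_d\int_0^\phi\sin^{d-1}\theta\,d\theta=\int_{\cos\phi}^1f(s)\,ds,\qquad f(s)=c_d(1-s^2)^{d/2-1},\quad c_d\asymp\sqrt d.$$
We use the standard bounds, for $0\le\phi\le\pi/2$ and $0\le s<1$,
$$\frac c{\sqrt d}\sin^d\phi\le V(\phi)\le\sin^d\phi,\qquad\frac c{\sqrt d}\le\frac{H(s)}{(1-s^2)^{(d-1)/2}}\le1.\tag{1}$$
Define $\phi_t$ by $nV(\phi_t)=t$. If $n^{1/d}\to\infty$, then Eq. (1) gives
$$\rho_t:=n^{1/d}\tan\phi_t=(1+o(1))\,t^{1/d}\quad\text{uniformly in }0<t\le L.\tag{2}$$
For $0\le\cos\phi\le1/2$, integrating $f$ over an interval of length $d^{-1/2}$ gives $V(\phi)\ge ce^{-2d\cos^2\phi}$. Hence
$$\tan\phi_L=O(\sqrt{d/L})\quad\text{if }n^{1/d}\text{ is bounded}.\tag{3}$$

We describe a cell through random caps, a standard device (see Calka & Chenavier, 2014). The stereographic coordinates are those used by Kabluchko & Thäle (2019). Condition on $y_1$ and write
$$x=\cos\phi\,y_1+\sin\phi\,u,\qquad y_j=\cos\theta_j\,y_1+\sin\theta_j\,w_j,\qquad u,w_j\in S^{d-1}.$$
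Then $x$ is closer to $y_j$ than to $y_1$ exactly when $\langle u,w_j\rangle>\cot\phi\tan(\theta_j/2)$. Put
$$S_j(t)=\cot\phi_t\tan(\theta_j/2),\qquad B_j(t)=\{u:\langle u,w_j\rangle>S_j(t)\},\qquad U(t)=1-\sigma\Big(\bigcup_{j\ge2}B_j(t)\Big).$$
The function $U$ is nonincreasing, and
$$np_1=\int_0^nU(t)\,dt,\qquad\mathbb P(u\in B_j(t))=t/n.\tag{4}$$

Two consequences of Fubini's theorem and Markov's inequality will be used.

**(F1)** Since $\mathbb E\int_L^nU=(1-L/n)^n\le n^{-3}$, we have $\int_L^nU\le1/n$ with probability at least $1-n^{-2}$.

**(F2)** Suppose a statement about $U(t)$ fails with probability at most $2n^{-4}$ for each $t\le L$. Then, with probability at least $1-n^{-2}$, the set of $t\le L$ where it fails has length at most $1/n$.

**Lemma 1.** *Fix $\Omega\subset S^{d-1}$. Let $B_1,\dots,B_N$ be independent random sets with $\sigma(B_j)\le\delta$ and $\mathbb P(u\in B_j)=b$ for all $u$ and $j$. Let $U=\sigma(\Omega\setminus\bigcup B_j)$, so that $\mathbb EU=(1-b)^N\sigma(\Omega)$.*

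*1) $\operatorname{Var}U\le\delta$, and $\mathbb P(|U-\mathbb EU|>x)\le2e^{-x^2/(4\delta)}$ for $0<x\le1$.*

*2) If $b>0$, $0<\epsilon<1$ and $x>0$, then $\mathbb P\big(U>e^{-(1-\epsilon)Nb}+\frac{\delta x}{\epsilon Nb}\big)\le e^{-x}$.*

*Proof.* Let $U_j$ be the measure left after removing $B_1,\dots,B_j$. Then $X_j=U_{j-1}-U_j$ lies in $[0,\delta]$ and has conditional mean $bU_{j-1}$.

1) The martingale $(1-b)^{N-j}U_j$ has increments bounded by $\delta$. Its conditional variances sum to at most $\sum_j(1-b)^{N-j}b\delta\le\delta$. For such a martingale, the inequality of Freedman (1975) bounds each tail by $\exp(-x^2/(2\delta+2\delta x))$.

2) For $\eta\ge0$, convexity gives $e^{-\eta X_j/\delta}\le1-(1-e^{-\eta})X_j/\delta$. Hence
$$\mathbb E[e^{\eta U_j/\delta}\mid B_1,\dots,B_{j-1}]\le e^{\eta'U_{j-1}/\delta},\qquad\eta'=\eta-b(1-e^{-\eta})\ge0.$$
The inequality $e^{-b\lambda}\le1-\lambda+\lambda e^{-b}$, with $\lambda=1-e^{-\eta}$, gives $e^{\eta'}-1\le e^{-b}(e^\eta-1)$. After $N$ steps,
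$$\log\mathbb Ee^{\eta U/\delta}\le e^{-Nb}(e^\eta-1)/\delta\le\eta e^{\eta-Nb}/\delta.$$
Apply Markov's inequality with $\eta=\epsilon Nb$. □

### A.2 Near Neighbors

When $n^{1/d}\to\infty$, define the *position* of $y_j$ seen from $y_1$ by
$$z_j=2\sqrt d\,n^{1/d}\tan(\theta_j/2)\,w_j\in\mathbb R^d.$$
Positions seen from other targets are defined in the same way. Then $u\notin B_j(t)$ if and only if $\rho_t\sqrt d\,u\in P(z_j)$. For a list $z$ of positions, put
$$\widetilde\Gamma(z)=\int_0^Le^{-t}\,\sigma\{u:\rho_t\sqrt d\,u\in P(z)\}\,dt.$$
Adding vectors to the list can only decrease $\widetilde\Gamma$.

For fixed $k$, the projection of $\sqrt d\,u$ on a $k$-plane has density
$$((2\pi)^{-k/2}+o(1))\,(1-|\xi|^2/d)_+^{(d-k-2)/2}.$$
Suppose also that $\log n=O(d\log d)$, so that $L^{1/d}\to1$. By Eq. (2) and dominated convergence, in the span of $k$ independent vectors $z$ we have
$$\widetilde\Gamma(z)=\int_{P(z)}g,\qquad g(\xi)\le Ce^{-|\xi|^2/4},\qquad g\to(2\pi)^{-k/2}e^{-|\xi|^2/2}\ \text{ locally uniformly}.\tag{5}$$
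The function $g$ does not depend on $z$. In particular, $\widetilde\Gamma=\Gamma+o(1)$ uniformly over lists of bounded length.

**Lemma 2.** *Suppose $\log n\le Ad\log d$, and fix $K\ge1$.*

*1) If $n^{1/d}$ is bounded, then w.h.p. $np_i=1+O(L^{-K})$ for all $i$.*

*2) If $n^{1/d}\to\infty$, there is $\Lambda\asymp\sqrt{\log d}$ such that the following holds w.h.p. for all $i$. The list $z^{(i)}$ of positions of norm at most $\Lambda$ seen from $y_i$ has at most $3A$ entries, and $np_i=\widetilde\Gamma(z^{(i)})+O(L^{-K})$.*

*In both cases $M\le1+O(L^{-K})$ w.h.p.*

*Proof.* Call two targets *near* if their angle is at most $\theta_*$, where
$$\tan(\theta_*/2)=\tan\phi_L\sqrt{(8K+16)(\log L)/d}.$$
Eq. (1) gives $H(s)\le e^{-ds^2/4}$ for $s\ge0$. So a target that is not near $y_1$ has $\sigma(B_j(t))\le\delta:=L^{-2K-4}$ for all $t\le L$.

In case 1), Eq. (3) gives $\theta_*\to0$. Therefore $n^2V(\theta_*)\le(n^{2/d}\theta_*)^d\le e^{-d}$, and w.h.p. there is no near pair.

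In case 2), Eq. (2) shows that being near means $|z_j|\le\Lambda$ for some $\Lambda\asymp\sqrt{\log d}$. It also gives $nV(\theta_*)\le d^{-d/3}$. For $k=\lfloor3A\rfloor+1$, the probability that some target has $k$ near neighbors is at most $nd^{-kd/3}\to0$.

Now condition on the indices and locations of the $k\le3A$ targets near $y_1$. Let $\Omega(t)$ be the set left uncovered by their caps. The other $N=n-1-k$ targets are independent and uniform outside the cap of radius $\theta_*$. Their covering probability $b$ satisfies $|nb-t|\le2nV(\theta_*)\le2e^{-d}$. Thus, for $t\le L$,
$$(1-b)^N=e^{-t}+O(e^{-d}+L^2/n)=e^{-t}+o(L^{-K-1}).$$
Apply Lemma 1 1) with $x=L^{-K-1}$, and then (F1) and (F2). Outside an event of probability $2n^{-2}$,
$$np_1=\int_0^Le^{-t}\sigma(\Omega(t))\,dt+O(L^{-K}).$$
A union bound over the targets completes the proof. □

A *$k$-cluster* is a target together with an ordered list of $k$ other targets. We record it by their positions $z=(z_1,\dots,z_k)$. The next lemma shows that the determinant decides which clusters occur. For $k=1$ it gives the known closest-pair scale (Cai et al., 2013).

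**Lemma 3.** *Suppose $n^{1/d}\to\infty$, and fix $k\ge1$ and $\epsilon\in(0,1)$.*

*1) If $\log n=O(d\log d)$, then w.h.p. every $k$-cluster with all $|z_j|\le\Lambda$ has $D(z)>(1-\epsilon)s_k$.*

*2) Let $z_1^0,\dots,z_k^0\in\mathbb R^k$ be uniformly bounded, possibly depending on $n$ and $d$, with $D(z^0)\ge(1+\epsilon)s_k$. Then w.h.p. some $k$-cluster among the first $\lfloor n/2\rfloor$ targets satisfies $\max_j|z_j-z_j^0|\le e^{-\sqrt d}$, after a linear isometry of its span onto $\mathbb R^k$.*

*Proof.* By stereographic projection, one position has density
$$\frac{d^{-d/2}}{n|S^d|}\Big(1+\frac{|z|^2}{4dn^{2/d}}\Big)^{-d}.$$
The last factor is $e^{o(d)}$ for $|z|\le d^{1/4}$.

Let $\tau=(\tau_{jl})_{l\le j}$ be the coordinates of $z_1,\dots,z_k$ in their Gram–Schmidt basis. Then $D(z)=\prod_j\tau_{jj}$, and Lebesgue measure pushes forward to $\prod_j|S^{d-j}|\tau_{jj}^{d-j}\,d\tau$. Let $O$ be a set of such matrices whose rows have norm at most $d^{1/4}$. The number $X$ of clusters with $\tau\in O$ satisfies
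$$\mathbb EX=e^{o(d)}s_k^{-d}\int_O\prod_j\tau_{jj}^{d-j}\,d\tau.\tag{6}$$
This also holds if only half of the targets are used.

1) On the excluded set, the integrand is at most $\Lambda^{k^2}((1-\epsilon)s_k)^{d-k}$. The volume of that set and $s_k^{-k}$ are at most polynomial in $d$. Hence $\mathbb EX\le e^{o(d)}(1-\epsilon)^d\to0$.

2) Let $\tau^0$ be the matrix of $z^0$, and let $O$ be the box $0\le\tau_{jl}-\tau^0_{jl}\le e^{-\sqrt d}/k$. There the integrand is at least $cD(z^0)^d$. Hence $\mathbb EX\ge e^{o(d)}(1+\epsilon)^d\to\infty$.

Clusters with disjoint indices are independent. Given one cluster in $O$, any cluster in $O$ sharing an index with it lies within angle $\theta=O(n^{-1/d}/\sqrt d)$ of its center. Since $nV(\theta)\le1$, the conditional expected number of such clusters is $O(1)$. Thus $\operatorname{Var}X=O(\mathbb EX)$, and $X>0$ w.h.p. □

**Lemma 4.** *Fix $k\ge1$.*

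*1) If $z_1,\dots,z_k\in\mathbb R^k$ are linearly independent and $|z_j|\le1$, then*
$$\operatorname{vol}\big(P(z)\cap\{|\xi|\le1/4\}\big)\ge c_kD(z)^{\frac{k-1}{k+1}}.$$

*2) If $k\ge2$ and $0<s\le1$, there is $z^0$ with $|z^0_j|\le C_k$ and $D(z^0)=2s$ such that*
$$\int_{P(z)}e^{-|\xi|^2/4}\,d\xi\le C_ks^{\frac{k-1}{k+1}}\quad\text{whenever }\max_j|z_j-z_j^0|\le s.$$

*Proof.* 1) Write $z_j=r_jw_j$ with $|w_j|=1$ and $r_1\le\dots\le r_k$. Put $\Delta=D(w)\le1$, $b_j=\max(r_j,\Delta)$ and $b_{k+1}=1$.

By Hadamard's inequality, each vector of the basis dual to $w$ has norm at most $1/\Delta$. So there is $\xi^0$ with $|\xi^0|\le k$ and $\langle\xi^0,w_j\rangle=-\Delta$ for all $j$. Let $e_1,\dots,e_k$ be the Gram–Schmidt basis of $w$, and put
$$\xi^l=\xi^0-b_{l+1}e_l/2,\qquad l=1,\dots,k.$$
For $j\le l$ we have $\langle e_l,w_j\rangle\ge0$, so $\langle\xi^l,w_j\rangle\le0$. For $j>l$ we have $\langle\xi^l,w_j\rangle\le-\Delta+b_j/2\le r_j/2$.

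Thus $P(z)$ contains the simplex with vertices $\xi^0,\dots,\xi^k$, whose volume is $b_2\cdots b_k/(2^kk!)$. Since $P(z)$ is convex and contains $0$, it also contains this simplex scaled by $1/(4k+2)$, which lies in $\{|\xi|\le1/4\}$. This settles $k=1$. For $k\ge2$, it remains to note that
$$D(z)=\Delta\,r_1\cdots r_k\le b_2^2\,(b_2\cdots b_k)\le(b_2\cdots b_k)^{\frac{k+1}{k-1}}.$$

2) Let $a_1,\dots,a_k$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{k-1}$. Put $z_j^0=(ra_j,r^2)$. Then $D(z^0)$ is a positive constant times $r^{k+1}$, so we can choose $r\asymp s^{1/(k+1)}$ with $D(z^0)=2s$. Note that $s\le Cr^2$.

If $\xi=(\xi',\xi_k)\in P(z)$, then $r\langle\xi',a_j\rangle\le Cr^2(1+|\xi|)$ for every $j$. Since $\max_j\langle\xi',a_j\rangle\ge c|\xi'|$, we get $|\xi'|\le Cr(1+|\xi|)$. So $P(z)\cap\{|\xi|\le l\}$ has volume at most $Cr^{k-1}l^k$ for $l\ge1$. Summing over unit shells gives the claim. □

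### A.3 Proofs of Theorems

#### A.3.1 Proof of Theorem 1 1)

**First, we check the properties of $F$.** Monotonicity is clear. Since $P(\lambda z)=\lambda P(z)$, we have $\Gamma(\lambda z)-\Gamma(z)\to0$ uniformly as $\lambda\to1$. Hence $F$ is continuous.

Taking $z_1$ very short, with $z_2$ long and orthogonal to it, gives $F\le1/2$. If $D(z_1,z_2)\ge s$, one vector has norm at least $\sqrt s$, so $F(s)\ge1/2-\Phi(-\sqrt s/2)$. Lemma 4 2) gives $F(0+)=0$.

**Next, suppose $\lim s_2>0$.** Then eventually $\log n\le2d\log d$. If $n^{1/d}$ is bounded, then $s_1,s_2\to\infty$, and Lemma 2 1) proves the claim. Otherwise, Lemma 2 2) and Eq. (5) give
$$m=\min_i\Gamma(z^{(i)})+o_P(1).$$
An empty list has $\Gamma=1$, and a single vector has $\Gamma(z)=\Phi(|z|/2)$. The following statements hold w.h.p. for each fixed small $\epsilon>0$.

i) $s_1\to s\in(0,\infty]$. Here $s_2>2\Lambda^2$, so Lemma 3 1) shows that no list has two entries. It also shows that every entry has norm above $(1-\epsilon)s_1$. If $s<\infty$, Lemma 3 2) provides an entry of norm at most $(1+3\epsilon)s$. Hence $m\to\Phi(s/2)$, while $F(s_2)\to1/2$.

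ii) $s_1\to0$ and $s_2\to s\in(0,\infty]$. Here $s_3>2\Lambda^3$, so no list has three entries. Lemma 3 1) and $F\le1/2$ give $m\ge F((1-\epsilon)s_2)-o(1)$. Lemma 3 2) with $k=1$ gives $m\le1/2+\epsilon$, which settles $s=\infty$. If $s<\infty$, apply Lemma 3 2) to a fixed pair $z^0$ with
$$D(z^0)\ge(1+2\epsilon)s,\qquad\Gamma(z^0)\le F((1+2\epsilon)s)+\epsilon.$$
Since $\Gamma$ is continuous at $z^0$, we conclude that $m\to F(s)$.

**Finally, suppose $s_2\to0$.** Here $n$ may be arbitrarily large. Fix a pair $z^0$ with $D(z^0)>0$ and $\Gamma(z^0)\le\epsilon^2$. Lemma 3 2) finds a cluster $z$ close to $z^0$ in the first half of the sample. Let $y_i$ be its center. Averaging over the second half gives
$$\mathbb E[np_i\mid\text{first half}]\le\int_0^Le^{-t/2}\sigma\{u:\rho_t\sqrt d\,u\in P(z)\}\,dt+2e^{-L/2}=2\Gamma(z^0)+o(1),$$
because $\rho_t\to1$ for each fixed $t$. By Markov's inequality, $\mathbb P(m>\epsilon)\le2\epsilon+o(1)$. Thus $m\to0$. □

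#### A.3.2 Proof of Theorem 2

Let $m_*$ be the minimum in the statement. If $n^{1/d}$ is bounded, then $m_*=1$ eventually and $m\to1$. Otherwise, use Lemma 2 2) with $K=A+1$. Its error is $o(m_*)$, because $m_*\ge d^{-A}$ and $L\ge d$.

**Lower bound.** Suppose $k$ entries of $z^{(i)}$ have norm at most $1$. If $k\ge1$, their determinant is at least $s_k/2$ by Lemma 3 1). The remaining entries impose no constraint on $\{|\xi|\le1/2\}$.

Work in the span of $z^{(i)}$. There $P(z^{(i)})$ contains the product of the set in Lemma 4 1) with a ball of radius $1/4$ in the orthogonal complement of the $k$ short entries. By Eq. (5),
$$\widetilde\Gamma(z^{(i)})\ge c\,s_k^{(k-1)/(k+1)}\ge c\,m_*.$$
For $k=0$, the same argument gives a constant.

**Upper bound.** If $m_*=1$, use $m\le1$. Otherwise the minimum is attained at some $k\ge2$ with $s_k<1$, which forces $k<2A$. Take $z^0$ from Lemma 4 2) with $s=s_k$. Lemma 3 2) provides a cluster within $e^{-\sqrt d}\le s_k$ of it. By Eq. (5), the center of this cluster has $np_i\le Cm_*$. □

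#### A.3.3 Proofs of Theorem 1 2) and Theorem 3

If $\log n\le10d\log d$, then $\zeta\to-\infty$, and $M\to1$ by Lemma 2. Assume from now on that $\log n>10d\log d$. Then $\tan\phi_L\le2d^{-5}$ by Eq. (2).

Let $Y$ be uniform in a unit ball of $\mathbb R^d$ centered at a unit vector $e$, and put $q(s)=\mathbb P(|Y|/2>s)$. In polar coordinates, $|Y|/2$ has density $d\,2^ds^{d-1}H(s)$ on $[0,1]$. Moreover,
$$\sqrt d\,(|Y|^2/2-1)=\sqrt d\,\langle Y-e,e\rangle+o_P(1)$$
is asymptotically standard normal. Therefore
$$q(s)=\Phi\big(-\sqrt d\,(2s^2-1)\big)+o(1)\quad\text{uniformly in }s\ge0.\tag{7}$$
The function $2s\sqrt{1-s^2}$ decreases on $[2^{-1/2},1]$. So Eq. (1) gives
$$q(s)^{1/d}\to2a\sqrt{1-a^2}\quad\text{if }s\to a\in(2^{-1/2},1).\tag{8}$$

The density of $r=\tan(\theta_j/2)$ is proportional to $r^{d-1}(1+r^2)^{-d}$. The second factor is $1-o(1)$ for $r\le\tan\phi_L$. Normalizing by Eq. (4), we obtain, uniformly in $0<t\le L$ and in Borel sets $J$,
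$$\mathbb P\big(u\in B_j(t),\ S_j(t)\in J\big)=(1+o(1))\,\frac tn\,\mathbb P(|Y|/2\in J).\tag{9}$$

**First, we bound $M$ from above.** This bound is needed only when $\log L=O(d)$. Let $\delta=1/(d^3L)$, define $s_*$ by $(1-s_*^2)^{(d-1)/2}=\delta$, and put $q_*=q(s_*)$.

At level $t$, discard every cap with $S_j(t)\le s_*$. This can only increase $U(t)$. The remaining caps have measure at most $\delta$, and $Nb=(1+o(1))tq_*$ by Eq. (9). Fix a small $\epsilon>0$. Lemma 1 2) with $x=4\log n$ shows that, with probability at least $1-n^{-4}$,
$$U(t)\le e^{-(1-2\epsilon)tq_*}+\frac2{\epsilon d^3tq_*}.$$
Integrate over $[1/d,L]$, use (F1) and (F2), and take a union bound over the targets. W.h.p.,
$$M\le\frac1d+\frac2n+\frac1{(1-2\epsilon)q_*}+\frac{2\log(dL)}{\epsilon d^3q_*}.$$
Since $\epsilon$ is arbitrary, $M\le(1+o_P(1))/q_*$.

By the definition of $s_*$,
$$\log\big(2(1-s_*^2)\big)=-\frac{\zeta\sqrt d+O(\log d)}{d-1}.$$
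If $\zeta\to a\in[-\infty,\infty)$, Eq. (7) gives $q_*\to\Phi(-a)$. If $(\log n)^{1/d}\to R>\sqrt2$, then $s_*^2\to1-R^{-2}$, and Eq. (8) gives $q_*^{1/d}\to2\sqrt{R^2-1}/R^2$. These are the two required upper bounds.

**Next, we bound $M$ from below.** Let $\ell=\frac12\log n$. Call a target *isolated* if no other target lies within angle $\phi_\ell$. The number $I$ of isolated targets has $\mathbb EI\sim\sqrt n$.

Split pairs of targets according to whether their angle exceeds $2\phi_\ell$. Using $V(2\phi)\le2^dV(\phi)$, we get
$$\mathbb EI^2\le n^2(1-2\ell/n)^{n-2}+O(2^d\ell\sqrt n)=(1+o(1))n.$$
Thus $I/\mathbb EI\to1$ in probability. Suppose a property holds for $y_1$ w.h.p. conditionally on its isolation. Then the expected number of isolated targets without the property is $o(\mathbb EI)$, so w.h.p. some target has it.

Condition on $y_1$ being isolated. The other targets remain independent, and each is conditioned on $S_j(t)>s(t)$. By Eq. (1), for $t\le\ell$,
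$$s(t):=\cot\phi_t\tan(\phi_\ell/2)=\tfrac12(\ell/t)^{1/d}\big(1+O((\log d)/d)\big).$$
All caps therefore have measure at most $H(1/3)\to0$. Lemma 1 1) and Eq. (9) give
$$U(t)=\exp\big(-(1+o(1))\,t\,q(s(t))\big)+o_P(1).\tag{10}$$

Suppose $\zeta\to a\in[-\infty,\infty]$. For fixed $t$ we have $\log(2s(t)^2)=\zeta/\sqrt d+O((\log d)/d)$, so $q(s(t))\to\Phi(-a)$ by Eq. (7). By bounded convergence, for every fixed $t_0$,
$$np_1\ge\int_0^{t_0}e^{-t\Phi(-a)}\,dt-o_P(1).$$
Letting $t_0\to\infty$ completes the proof of Theorem 1 2).

For Theorem 3, take $t=\lambda^d$ with $\lambda$ slightly below $R^2/(2\sqrt{R^2-1})$. Then $t\le\ell$, and
$$s(t)\to a:=R/(2\lambda)\in(\sqrt{1-R^{-2}},1).$$
By Eq. (8), $(t\,q(s(t)))^{1/d}\to R\sqrt{1-a^2}<1$. Eq. (10) gives $U(t)\to1$. Since $U$ is nonincreasing, $np_1\ge tU(t)=(1-o_P(1))\lambda^d$. □

#### A.3.4 Proof of Theorem 4

1) If $\log n\le10d\log d$, Lemma 2 gives, for every $K$,
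$$\|p-\nu\|_1\le2(M-1)=O_P(L^{-K}).\tag{11}$$
Otherwise, let $t\le d$, and let $U'(t)$ be the measure left uncovered by the caps with $S_j(t)>1/4$. Eq. (9) gives $\mathbb E|U'(t)-U(t)|\le2t\,2^{-d}$. Lemma 1 1) gives $\operatorname{Var}U'(t)\le H(1/4)$. Also $\mathbb E\int_d^nU\le e^{-d}$. Hence
$$\mathbb E\|p-\nu\|_1=\mathbb E|np_1-1|\le\int_0^n\mathbb E|U(t)-\mathbb EU(t)|\,dt\le e^{-cd}.\tag{12}$$

2) Let $G$ be the cost of $T^*$ minus the cost of $T^0$. Let $\Delta(x)$ be the difference between the squared distances from $x$ to its second nearest and nearest targets. For every $\eta>0$,
$$\mu\{T^*\ne T^0\}\le\mu\{\Delta\le\eta\}+G/\eta.\tag{13}$$

**First, we bound $\Delta$ from below.** For fixed $x$, we have $\Delta(x)=2(\cos\phi_{t_1}-\cos\phi_{t_2})$, where $t_1<t_2$ are the two smallest of $n$ uniform points in $[0,n]$. They converge in law to the first two points of a Poisson process.

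For $t$ in a compact subset of $(0,\infty)$, Eq. (1) gives
$$-\partial_t\cos\phi_t=\frac1{nf(\cos\phi_t)}\ge\frac{c\,n^{-2/d}}d.$$
If $L\le\sqrt d$, the right side can be replaced by $c/\sqrt{dL}$. Indeed, then $\cos\phi_t=O(\sqrt{L/d})$, and $\int_s^1f\ge cf(s)/(\sqrt d+ds)$ for $0\le s\le1/2$.

Put $h=(dL)^{-1/2}$ if $L\le\sqrt d$, and $h=n^{-2/d}/d$ otherwise. Then $\mathbb E\mu\{\Delta\le\eta\}\to0$ whenever $\eta=o(h)$. By Eq. (13), it suffices to prove $G=o_P(h)$.

**Next, suppose $\log n\le10d\log d$.** Keep the fraction $\min(1,\nu_i/p_i)$ of the mass of cell $i$ at $y_i$. The leftover measure $\mu'\le\mu$ has mass $\|p-\nu\|_1/2$. Couple it independently with the unmet target mass. By the Cauchy–Schwarz inequality and the sub-Gaussian tail in Eq. (1),
$$G\le4\int\max_j|\langle x,y_j\rangle|\,d\mu'\le C\sqrt{\|p-\nu\|_1\,L/d}.$$
In this regime $h\ge L^{-42}/\sqrt d$, so Eq. (11) gives $G=o_P(h)$.

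**Finally, suppose $\log n>10d\log d$.** View $p$ as the measure $\sum_ip_i\delta_{y_i}$. For any fixed set $Q$, both $p(Q)$ and $\nu(Q)$ have mean $\mu(Q)$.

Deleting $y_j$ moves only the mass $p_j$, and $\mathbb E(np_j)^2\le2\int_0^nt\,\mathbb EU(t)\,dt\le2$. For a fixed partition $\mathcal Q$, the Efron–Stein inequality therefore gives $\sum_{Q\in\mathcal Q}\operatorname{Var}p(Q)\le8/n$. The corresponding sum for $\nu$ is at most $1/n$. With Eq. (12), we obtain
$$\mathbb E\sum_{Q\in\mathcal Q}|p(Q)-\nu(Q)|\le\min\big(e^{-cd},\,C\sqrt{|\mathcal Q|/n}\big).$$

Nets of $S^d$ give nested partitions $\mathcal Q_0,\dots,\mathcal Q_{k_1}$, where $\mathcal Q_k$ has at most $(C2^k)^d$ parts, each of diameter at most $C2^{-k}$. Matching mass inside the finest possible part gives the multiscale bound on the Wasserstein distance (Weed & Bach, 2019):
$$W_2^2(p,\nu)\le C4^{-k_1}+C\sum_{k\le k_1}4^{-k}\sum_{Q\in\mathcal Q_k}|p(Q)-\nu(Q)|.$$
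Take expectations and let $k_1\to\infty$. Use the first term of the minimum when $2^{-k}\le4Cn^{-1/d}$, and the second term otherwise. Both sums are geometric, so $\mathbb EW_2^2(p,\nu)\le e^{-cd}n^{-2/d}$ with a smaller $c$.

The cost of $T^0$ is $W_2^2(\mu,p)$. Its mean is $O(n^{-2/d})$, by $V(\phi)\ge(c\phi)^d$ and Jensen's inequality. The triangle inequality now gives
$$G\le W_2(p,\nu)\big(2W_2(\mu,p)+W_2(p,\nu)\big)=O_P(e^{-cd/2}n^{-2/d})=o_P(h).\qquad\square$$
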